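\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{setting}[lemma]{Setting}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\tp}{^{\intercal}}
\allowdisplaybreaks

\begin{document}

\title{A sharp approximate maximum principle for discrete time mean-field stochastic control without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider mean-field stochastic difference equations on $[0,T]$ with step $h$, controlled diffusion, $C^4$ data satisfying uniform derivative bounds, and a control set that need not be convex. The noise increments $w_k$ are i.i.d.\ and centered, have covariance $hI$, and satisfy a tail bound. We determine by how much an optimal control can violate Peng's maximum condition, on average over time and noise. The violation is at most a constant times $h+\E\|\sum_k w_kw_k\tp-TI\|$, and one fixed problem attains this order for every step and every such noise. Hence an approximate maximum principle holds for all these problems if and only if the noise satisfies Lindeberg's condition. For increments $\sqrt h\,\xi$, where $\xi$ has a fixed law with all moments finite, the worst-case order is $\sqrt h$. The only exception is the scalar simple random walk, for which it is $h$. For such increments we also treat equality constraints in expectation, relaxed by a tolerance $\delta_h$. The condition $h\log(1/\delta_h)\to0$ is then sufficient, and it is necessary when $\xi$ takes finitely many values with rational probabilities.
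\end{abstract}

\tableofcontents

\section{Introduction}

Optimal control problems are usually solved after a discretization in time, and one would like the optimality conditions to survive this step. Butkovskii \cite{But} showed that Pontryagin's maximum condition does not. It holds for discrete systems under convexity hypotheses, such as the directional convexity of Holtzman and Halkin \cite{HH}. Without them, Gabasov and Kirillova \cite{GK} recovered the maximum condition up to an error that vanishes with the step $h$. Mordukhovich \cite{Mor} and Mordukhovich and Shvartsman \cite{MS1,MS2} developed this \emph{approximate maximum principle} for deterministic problems with endpoint constraints. In their theory, equality constraints are relaxed by a tolerance $\delta_h$ that obeys the consistency condition $h/\delta_h\to0$.

For It\^o equations with controlled diffusion and a nonconvex control set, the maximum condition is due to Peng \cite{Peng} and involves a second, matrix-valued adjoint process. Buckdahn, Djehiche and Li \cite{BDL} extended it to mean-field systems. Ahmadova and Mahmudov \cite{AM} studied a discrete mean-field system under convexity assumptions. Their model keeps the step $h$ explicit and prescribes the noise through its moments, leaving its law free. This suggests the question answered here. \emph{If convexity is dropped, how far can a discrete optimal control be from satisfying Peng's condition, and which property of the noise decides this?}

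We are not aware of an earlier approximate maximum principle for stochastic difference equations. The closest works are the following.
\begin{itemize}
\item The discrete stochastic principles of Wu and Zhang \cite{WZ} and, in the mean-field case, of \cite{AM}, Dong, Nie and Wu \cite{DNW} and Han and Li \cite{HL} are variational inequalities over a convex control set. Mahmudov \cite{Mah} uses a backward matrix equation and assumes that the set of velocities is convex. These results concern a fixed step.
\item Zhou \cite{Zhou} showed that near-optimal controls of an It\^o equation satisfy Peng's condition approximately, in integrated form. We measure the error in the same integrated sense.
\item Tanaka \cite{Tan} studies random walk approximations of uncontrolled backward equations. There the matrix $\xi\xi\tp-I$ produces an orthogonal martingale of order $\sqrt h$, the scalar Bernoulli walk is exceptional, and vanishing third moments give first-order accuracy. The same moments matter here. Our optimal controls, however, have no regularity, and we use no limiting equation.
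\item Randomness is a classical source of convexity; see Arkin and Evstigneev \cite{AE}. Pfeiffer \cite{Pf} uses an initial piece of a Brownian path to mix controls and obtain multipliers. We use a quantitative discrete form of this idea, together with random rounding as in \cite{BLOPW}.
\end{itemize}

Our results assume $C^4$ data with uniform derivative bounds and i.i.d.\ increments with a tail bound. They are as follows.
\begin{itemize}
\item The worst-case averaged defect in Peng's condition has exact order $h+\Gamma_h$, where $\Gamma_h$ is the mean deviation of the quadratic variation of the noise from $TI$. It tends to zero exactly under Lindeberg's condition.
\item For increments $\sqrt h\,\xi$, including Gaussian ones, this order is $\sqrt h$ unless the noise is the scalar simple random walk. A modified Hamiltonian restores the order $h$ when the third moments of $\xi$ vanish.
\item For the same increments, equality constraints need only the consistency condition $h\log(1/\delta_h)\to0$. On finite trees with rational probabilities this condition cannot be weakened.
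\end{itemize}

Section \ref{sec:math} fixes the setting and Section \ref{sec:main} states the results. Section \ref{sec:bsde} represents and estimates the adjoint processes. The upper bounds are proved in Section \ref{sec:proof} and the lower bounds in Section \ref{sec:sharp}. Section \ref{sec:con} treats constraints, and Section \ref{sec:app} gives an application to portfolio selection.

\section{Mathematical description}\label{sec:math}

\begin{setting}\label{setting}
Let $\|\cdot\|$ be the Euclidean norm of vectors, matrices and tensors. For a bilinear form $A$ write $A[y_1,y_2]$ for its values and $A[y]^2=A[y,y]$, and similarly for trilinear forms. Fix $T>0$. Let $N\ge2$, $h=T/N\le1$ and $t_k=kh$. Let $w_0,\dots,w_{N-1}$ be independent copies of an $\R^d$-valued random vector $w$, whose law may depend on $h$, such that
\begin{enumerate}
\item[(wi)] $\E w=0$ and $\E ww\tp=hI$;
\item[(wii)] $\E\big[\|w\|^r\one_{\{\|w\|>R\}}\big]\le K_rh^2$ for all integers $r\ge0$, where $R\ge1$ and $K_r$ do not depend on $h$.
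\end{enumerate}
Let $\F_k=\sigma(w_0,\dots,w_{k-1})$. Let $\E_k$ be the conditional expectation given $\F_k$, realized as integration over $w_k,\dots,w_{N-1}$. Put
\[
\eta=ww\tp-hI,\qquad \eta_k=w_kw_k\tp-hI,\qquad
\Gamma_h=\E\Big\|\sum_{k=0}^{N-1}w_kw_k\tp-TI\Big\|,
\]
and let $\pi=\max_{a\in\R^d}\PP(w=a)<1$, with the convention $\pi^0=1$. The noise is called \emph{scaled} if $w=\sqrt h\,\xi$, where $\xi$ has a fixed law with mean zero, covariance $I$ and all moments finite.
\end{setting}

Scaled noise satisfies (wii) with $R=1$, and so do compensated Poisson increments. Conditions (wi) and (wii) give
\begin{equation}\label{mom}
\E\|w\|^r\le C_rh\qquad(r\ge2).
\end{equation}

\section{Statement of main results}\label{sec:main}

Let $U$ be a nonempty separable metric space. A control $u=(u_k)_{k=0}^{N-1}$ is admissible if each $u_k$ is a $U$-valued Borel function of $w_0,\dots,w_{k-1}$. The state starts at a fixed $x_0\in\R^n$ and satisfies
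\begin{equation}\label{state}
x_{k+1}=x_k+hf(t_k,x_k,\E x_k,u_k)+\sum_{j=1}^d\sigma^j(t_k,x_k,\E x_k,u_k)\,w_k^j .
\end{equation}
We write $\sigma$ for the matrix with columns $\sigma^j$ and $y$ for the mean-field argument. The cost is
\begin{equation}\label{cost}
\J(u)=\E\varphi(x_N,\E x_N)+h\,\E\sum_{k=0}^{N-1}l(t_k,x_k,\E x_k,u_k).
\end{equation}

\textbf{Problem $(\mathcal P_h)$.} Minimize \eqref{cost} over all admissible controls.

\medskip
We make two assumptions. Neither involves convexity or regularity in $t$.
\begin{description}
\item[(A1)] The functions $f,\sigma^j,l,\varphi$ are $C^4$ in $(x,y)$. For each $t$, they and these derivatives are continuous in $(x,y,v)$.
\item[(A2)] The following are bounded by a constant $L$, uniformly in $t$ and $v$: the $(x,y)$-derivatives of $f,\sigma^j$ of orders $1$ to $4$; those of $l,\varphi$ of orders $2$ to $4$; and the values and gradients of all these functions at $x=y=0$.
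\end{description}
Constants $C$ depend only on $T,n,d,x_0,L,R$ and the $K_r$. In statements about scaled noise they may also depend on the law of $\xi$ and on the number of constraints. They never depend on $h$, $k$ or the controls.

Let $\wh u$ be admissible, with state $\wh x$ and mean $\wh y_k=\E\wh x_k$. For a function $\psi$ put
\[
\wh\psi[k]=\psi(t_k,\wh x_k,\wh y_k,\wh u_k),\qquad
\Delta\psi(k,v)=\psi(t_k,\wh x_k,\wh y_k,v)-\wh\psi[k].
\]
The Hamiltonian is
\[
H(t_k,x,y,v)=\langle\E_kp_{k+1},f(t_k,x,y,v)\rangle+\sum_{j=1}^d\langle q_k^j,\sigma^j(t_k,x,y,v)\rangle-l(t_k,x,y,v),
\]
where $(p,q)$ is given by the backward stochastic difference equation
\begin{equation}\label{adj1}
\begin{cases}
p_k=\E_kp_{k+1}+h\big(\wh H_x[k]+\E\wh H_y[k]\big),\qquad q_k^j=h^{-1}\E_k[p_{k+1}w_k^j],\\
p_N=-\varphi_x(\wh x_N,\wh y_N)-\E\varphi_y(\wh x_N,\wh y_N).
\end{cases}
\end{equation}
With $\Theta_k=I+h\wh f_x[k]+\sum_j\wh\sigma^j_x[k]w_k^j$, the backward matrix equation is
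\begin{equation}\label{adj2}
P_k=\E_k[\Theta_k\tp P_{k+1}\Theta_k]+h\wh H_{xx}[k],\qquad P_N=-\varphi_{xx}(\wh x_N,\wh y_N).
\end{equation}
Up to the placement of the factors $h$, equation \eqref{adj1} is the adjoint equation of \cite{AM}. Equation \eqref{adj2} is a discrete form of the second adjoint equation of \cite{Peng,BDL}. Peng's function, normalized to vanish at $\wh u_k$, is
\[
\cH_k(v)=\Delta H(k,v)+\frac12\sum_{j=1}^d(\E_kP_{k+1})[\Delta\sigma^j(k,v)]^2 .
\]
We define the \emph{defect} at step $k$ and the \emph{averaged defect} by
\[
D_k=\sup_{v\in U}\cH_k(v)\ge0,\qquad \cD(\wh u)=h\sum_{k=0}^{N-1}\E D_k .
\]
The exact maximum condition is the statement $\cD(\wh u)=0$.

\begin{theorem}\label{thm:main}
Assume Setting \ref{setting}.
\begin{enumerate}
\item[(i)] Under (A1)--(A2), every optimal control $\wh u$ of $(\mathcal P_h)$ satisfies
\[
\cD(\wh u)\le C\,(h+\Gamma_h).
\]
\item[(ii)] There are data satisfying (A1)--(A2), with $U$ finite and depending only on $T$ and $d$, with the following property. For every $h$ and every noise, optimal controls exist, and each of them satisfies
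\[
\cD(\wh u)\ge \frac T4\,(h+\Gamma_h).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let a noise as in Setting \ref{setting} be given for each $h$. As $h\to0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cD(\wh u^h)\to0$ for all data satisfying (A1)--(A2) and all optimal controls $\wh u^h$;
\item[(b)] $h^{-1}\E\big[\|w\|^2\one_{\{\|w\|>\varepsilon\}}\big]\to0$ for every $\varepsilon>0$;
\item[(c)] $w_0+\dots+w_{N-1}$ converges in law to $\mathcal N(0,TI)$.
\end{enumerate}
For scaled noise, $h+\Gamma_h$ has exact order $\sqrt h$, unless $d=1$ and $\PP(\xi=\pm1)=\frac12$. In that case $\Gamma_h=0$.
\end{corollary}

The order $\sqrt h$ can be improved by keeping $P_{k+1}$ and the noise under the same conditional expectation. Put
\[
\cH_k^*(v)=\Delta H(k,v)+\frac1{2h}\E_k\big(P_{k+1}[\Delta\sigma(k,v)w_k]^2\big),
\]
and define $D_k^*$ and $\cD^*$ from $\cH^*$ as above.

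\begin{theorem}\label{thm:star}
Assume (A1)--(A2), let the noise be scaled, and let $\wh u$ be optimal for $(\mathcal P_h)$. Then $\E D_k^*\le C(\sqrt h+\pi^{k/2})$ for every $k$. If all third moments $\E\xi^i\xi^j\xi^r$ vanish, then $\cD^*(\wh u)\le Ch$.
\end{theorem}

Finally, let $\J_0,\dots,\J_m$ be functionals of the form \eqref{cost}, and let $0<\delta\le1$.

\medskip
\textbf{Problem $(\mathcal P_{h,\delta})$.} Minimize $\J_0(u)$ subject to $|\J_i(u)|\le\delta$ for $i=1,\dots,m$.

\medskip
A \emph{multiplier} is a vector $\lambda\in\R^{m+1}$ with $\lambda_0\ge0$ and $\sum_i|\lambda_i|=1$. Let $\cD^\lambda$ be the averaged defect for the cost $\sum_i\lambda_i\J_i$.

\begin{theorem}\label{thm:con}
Let the noise be scaled.
\begin{enumerate}
\item[(i)] Suppose that all data satisfy (A1)--(A2). For every optimal control $\wh u$ of $(\mathcal P_{h,\delta})$ there is a multiplier $\lambda$ with
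\[
\cD^\lambda(\wh u)\le C\sqrt{h\log\frac2{h\delta}} .
\]
If $\xi$ has no atoms, the bound improves to $C\sqrt h$. The constants do not depend on $\delta$.
\item[(ii)] Suppose that $\xi$ takes finitely many values with rational probabilities, and that $\limsup_{h\to0}h\log(1/\delta_h)>0$. Then there are data satisfying (A1)--(A2), with $m=1$, and a number $t_*>0$ with the following property. Along a sequence $h\to0$, optimal controls of $(\mathcal P_{h,\delta_h})$ exist, and $\cD^\lambda(\wh u)\ge t_*$ for each of them and every multiplier $\lambda$.
\end{enumerate}
\end{theorem}

\section{Backward stochastic difference equations}\label{sec:bsde}

In this section $\wh u$ is any admissible control, and $\rho_k=1+\|\wh x_k\|$.

We begin with a standard forward estimate. Let $Z_{j+1}=Z_j+h\alpha_j+\beta_jw_j$ be adapted, with $\|\alpha_j\|+\|\beta_j\|\le C(\|Z_j\|+b_j)$ for an adapted $b_j\ge0$. Then
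\begin{equation}\label{lin}
\E_k\|Z_j\|^r\le C_r\Big(\|Z_k\|^r+h\sum_{i=k}^{j-1}\E_kb_i^r\Big),\qquad j\ge k,\quad r\ge2 .
\end{equation}
Indeed, the inequality
\[
\|z+\zeta\|^r\le\|z\|^r+r\|z\|^{r-2}\langle z,\zeta\rangle+C_r\big(\|z\|^{r-2}\|\zeta\|^2+\|\zeta\|^r\big),
\]
together with (wi), \eqref{mom} and Young's inequality, gives $\E_j\|Z_{j+1}\|^r\le(1+C_rh)\|Z_j\|^r+C_rhb_j^r$.

By \eqref{lin} and Gronwall's lemma, all admissible states satisfy $\E\|x_j\|^r\le C_r$. In particular, all mean paths lie in an open ball
\[
\mathcal Y=\{y=(y_0,\dots,y_N):\ \|y\|_\infty=\textstyle\max_j\|y_j\|<C_0\}.
\]
Put $\mu_k=\E\wh H_y[k]$ for $k<N$, and $\mu_N=-\E\varphi_y(\wh x_N,\wh y_N)$.

\begin{lemma}\label{lem:energy}
We have $h\sum_{k<N}\E\|q_k\|^2\le C$ and $\|\mu_N\|+h\sum_{k<N}\|\mu_k\|\le C$.
\end{lemma}

\begin{proof}
Let $\bar p_k=\E_kp_{k+1}$. Bessel's inequality gives $\E\|\bar p_k\|^2+h\E\|q_k\|^2\le\E\|p_{k+1}\|^2$. By \eqref{adj1},
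\[
\|p_k\|_{L^2}\le\|\bar p_k\|_{L^2}+Ch\big(1+\|\bar p_k\|_{L^2}+\|q_k\|_{L^2}\big).
\]
For $h$ below a constant $h_0$, squaring and using Young's inequality yields
\[
\E\|p_k\|^2+\tfrac h2\E\|q_k\|^2\le(1+Ch)\E\|p_{k+1}\|^2+Ch .
\]
Hence $\max_k\E\|p_k\|^2+h\sum_k\E\|q_k\|^2\le C$. For $h\ge h_0$ there are at most $T/h_0$ steps, and the first two inequalities give the same bound directly. The estimate for $\mu$ follows from (A2).
\end{proof}

We now treat the mean path as a free parameter $y\in\mathcal Y$, with $\mu$ as the multiplier of the relation $y=\E x$. Put
\[
F_k(x,y,v)=x+hf(t_k,x,y_k,v)+\sigma(t_k,x,y_k,v)w_k .
\]
For an admissible $u$, let $X^{u,y}$ solve $X_{k+1}=F_k(X_k,y,u_k)$ with $X_0=x_0$. Define $\F_k$-measurable random functions by
\begin{equation}\label{V}
\begin{aligned}
V_N^u(x,y)&=\varphi(x,y_N)-\langle\mu_N,x-y_N\rangle,\\
V_k^u(x,y)&=h\,l(t_k,x,y_k,u_k)-h\langle\mu_k,x-y_k\rangle+\E_kV^u_{k+1}\big(F_k(x,y,u_k),y\big).
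\end{aligned}
\end{equation}
Here $\mu$ is always the one attached to $\wh u$. We write $\wh V=V^{\wh u}$. If $y$ is the mean path of the state of $u$, then $X^{u,y}$ is that state, and so
\begin{equation}\label{JV}
\J(u)=V_0^u(x_0,y).
\end{equation}
The symbol $\nabla$ denotes differentiation in $(x,y)$. Such derivatives are measured as multilinear forms for the norm $\|x\|+\|y\|_\infty$.

\begin{lemma}\label{lem:rep}
The functions $V_k^u$ are $C^4$ on $\R^n\times\mathcal Y$, and
\begin{equation}\label{Vb}
|V_k^u|\le C(1+\|x\|)^2,\qquad\|\nabla^iV_k^u\|\le C(1+\|x\|)\quad(1\le i\le4).
\end{equation}
Moreover,
\begin{equation}\label{rep}
p_k=-\nabla_x\wh V_k(\wh x_k,\wh y),\qquad P_k=-\nabla_x^2\wh V_k(\wh x_k,\wh y),\qquad\nabla_y\wh V_0(x_0,\wh y)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Start the recursion $X_{j+1}=F_j(X_j,y,u_j)$ from $X_k=x$. By \eqref{lin}, $\E_k\|X_j\|^r\le C_r(1+\|x\|)^r$. Let $Z_j$ be a derivative of $X_j$ of order $i\in\{1,\dots,4\}$ in fixed unit directions. Then $\|Z_k\|\le1$, and $Z$ satisfies the hypothesis of \eqref{lin} with $b_j$ equal to $1$ plus a sum of products of norms of lower-order derivatives. Induction on $i$ gives
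\begin{equation}\label{flow}
\E_k\|Z_j\|^r\le C_r .
\end{equation}
The function $V_k^u$ is the conditional expectation of the sum of the costs in \eqref{V} along $X$. We may differentiate under the integral, because the integrand and its derivatives are bounded by polynomials in the noise, locally uniformly in $(x,y)$. The chain rule, (A2), \eqref{flow} and Lemma \ref{lem:energy} give \eqref{Vb}.

Differentiating \eqref{V} once and twice in $x$ at $(\wh x_k,\wh y)$ reproduces \eqref{adj1} and \eqref{adj2}, with their terminal conditions. This proves the first two identities in \eqref{rep}. Since $\wh V_{k+1}$ does not depend on $y_k$, we also have, for $k<N$ and $j>k$,
\[
\nabla_{y_k}\wh V_k(\wh x_k,\wh y)=h\big(\mu_k-\wh H_y[k]\big),\qquad
\nabla_{y_j}\wh V_k(\wh x_k,\wh y)=\E_k\nabla_{y_j}\wh V_{k+1}(\wh x_{k+1},\wh y).
\]
The first expression has mean zero, and so has $\nabla_{y_N}\wh V_N(\wh x_N,\wh y)=\varphi_y(\wh x_N,\wh y_N)+\mu_N$. The last identity in \eqref{rep} follows.
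\end{proof}

Introduce the third derivative $S_k=-\nabla_x^3\wh V_k(\wh x_k,\wh y)$, and put
\[
\Pi_k=(p_k,P_k,S_k),\qquad s_k=\big(\E_k\|\Pi_{k+1}-\E_k\Pi_{k+1}\|^2\big)^{1/2}.
\]
By \eqref{Vb} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Pib}
\|\Pi_k\|+s_k\le C\rho_k,\qquad\|\Pi_{k+1}\|\le C\rho_k(1+\|w_k\|),\qquad\|\E_k[\Pi_{k+1}w_k^j]\|\le\sqrt h\,s_k .
\end{equation}
A single $s_k$ need not be small, since later controls may depend on $w_k$ in an arbitrary way. Their squares are nevertheless summable.

\begin{lemma}\label{lem:s}
We have $\sum_{k<N}\E s_k^2\le C$. Consequently, the variables $e_k=\rho_k^5(h+\sqrt h\,s_k)$ satisfy $\sum_{k<N}\E e_k\le C$.
\end{lemma}

\begin{proof}
Each of $\nabla_xF_k-I$, $\nabla_x^2F_k$ and $\nabla_x^3F_k$ has the form $ha+\sum_jb^jw_k^j$, with bounded $\F_k$-measurable coefficients. Differentiating \eqref{V} up to three times in $x$ therefore gives
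\begin{align*}
\|\Pi_k-\E_k\Pi_{k+1}\|&\le C\sum_j\|\E_k[\Pi_{k+1}w_k^j]\|+C\E_k\big[\|\Pi_{k+1}\|(h+\|w_k\|^2+\|w_k\|^3)\big]\\
&\qquad+Ch(\rho_k+\|\mu_k\|)\\
&\le C\sqrt h\,s_k+Ch(\rho_k+\|\mu_k\|),
\end{align*}
where we used \eqref{mom} and \eqref{Pib}. Since $\|\Pi_k\|+\|\E_k\Pi_{k+1}\|\le C\rho_k$, Young's inequality yields
\begin{align*}
\E s_k^2&=\E\|\Pi_{k+1}\|^2-\E\|\E_k\Pi_{k+1}\|^2\\
&\le\E\|\Pi_{k+1}\|^2-\E\|\Pi_k\|^2+\tfrac12\E s_k^2+Ch(1+\|\mu_k\|).
\end{align*}
Sum over $k$ and use Lemma \ref{lem:energy}. The bound for $e_k$ then follows from the Cauchy--Schwarz inequality and $\E\rho_k^{10}\le C$.
\end{proof}

\section{Proof of Theorems \ref{thm:main}(i) and \ref{thm:star}}\label{sec:proof}

Put $\gamma=h+\Gamma_h$. We first show that $\gamma$ controls each property of the noise that enters the proof. The truncation below is in the spirit of Klass \cite{Klass}.

\begin{lemma}\label{lem:noise}
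There are functions $\eta',\eta''$ of $w$ with $\eta=\eta'+\eta''$ and
\begin{equation}\label{n1}
\E\|\eta'\|^2\le Ch\gamma^2,\qquad\E\big[\|w\|^r\|\eta''\|\big]\le C_rh\gamma\quad(r\ge0).
\end{equation}
Moreover,
\begin{equation}\label{n2}
\E\big[\|w\|^r\|\eta\|\big]\le C_rh\gamma\quad(r\ge1),\qquad
\E\|w\|^r\le C_rh\gamma\quad(r\ge4),\qquad\frac h{1-\pi}\le C\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q_k=(\sum_{j<k}\|\eta_j\|^2)^{1/2}$ and $a=2\E Q_N$. The Marcinkiewicz--Zygmund inequality \cite{CT} states that $\E(\sum_k Z_k^2)^{1/2}\le C\,\E|\sum_k Z_k|$ for independent centered real random variables, with an absolute constant. Applied to each matrix entry, it gives $a\le C\Gamma_h$.

If $a=0$, then $\eta=0$ and \eqref{n1} is trivial. Let $a>0$. The event $\{Q_k\le a\}$ has probability at least $\frac12$ and is independent of $\eta_k$. On this event,
\[
Q_{k+1}-Q_k\ge\sqrt{a^2+\|\eta_k\|^2}-a\ge\tfrac13\min\big(\|\eta_k\|^2/a,\|\eta_k\|\big).
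\]
Taking expectations and summing, we get $N\,\E\min(\|\eta\|^2/a,\|\eta\|)\le3a$. Thus $\eta'=\eta\one_{\{\|\eta\|\le a\}}$ and $\eta''=\eta-\eta'$ satisfy $\E\|\eta'\|^2\le3a^2/N$ and $\E\|\eta''\|\le3a/N$. By (wii),
\[
\E\big[\|w\|^r\|\eta''\|\big]\le R^r\,\E\|\eta''\|+C_rh^2 .
\]
This proves \eqref{n1}.

For $r\ge1$ we have $\E[\|w\|^r\|\eta'\|]\le(\E\|w\|^{2r}\,\E\|\eta'\|^2)^{1/2}\le C_rh\gamma$. This gives the first bound in \eqref{n2}. The second follows from the first and \eqref{mom}, because $\|w\|^2\le dh+\sqrt d\,\|\eta\|$. Finally, $\PP(w_0\ne w_1)\le1-\pi^2\le2(1-\pi)$, so that
\[
(2dh)^2=\big(\E\|w_0-w_1\|^2\big)^2\le\PP(w_0\ne w_1)\,\E\|w_0-w_1\|^4\le C(1-\pi)h\gamma .\qedhere
\]
\end{proof}

\subsection{Duality analysis}

For an admissible $u$, put
\[
g(u)=V_0^u(x_0,\wh y)-\wh V_0(x_0,\wh y).
\]
This is the increment of the cost in a problem whose mean path is frozen. When the control is changed on a small event, it is close to the true increment. The next two lemmas do not require $\wh u$ to be optimal.

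\begin{lemma}\label{lem:lin}
Let $A\in\F_k$. Let $u$ be admissible, with $u_j=\wh u_j$ for $j<k$ and $u=\wh u$ outside $A$. Put $\epsilon=\sqrt h$ if $u_j=\wh u_j$ for all $j\ne k$, and $\epsilon=1$ otherwise. Then
\[
|\J(u)-\J(\wh u)-g(u)|\le C\epsilon^2\,\PP(A)^{3/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{lin}, $\E_k\|X_j^{u,\wh y}-\wh x_j\|^2\le C\epsilon^2\rho_k^2\one_A$. H\"older's inequality then gives
\[
\|\E X_j^{u,\wh y}-\wh y_j\|\le C\epsilon\,\PP(A)^{3/4}.
\]
Let $y$ be the mean path of $u$. Applying \eqref{lin} to $X^{u,y}-X^{u,\wh y}$, we obtain
\[
\|y_j-\wh y_j\|^2\le Ch\sum_{i<j}\|y_i-\wh y_i\|^2+C\epsilon^2\PP(A)^{3/2}.
\]
By Gronwall's lemma,
\begin{equation}\label{dy}
\|y-\wh y\|_\infty\le C\epsilon\,\PP(A)^{3/4}.
\end{equation}

Let $W=V_k^u-\wh V_k$. This function vanishes outside $A$, and we claim that
\[
\|\nabla W\|\le C\epsilon(1+\|x\|)^2 .
\]
For $\epsilon=1$ this follows from \eqref{Vb}. In the other case, write $F$ and $\wh F$ for $F_k$ evaluated at $u_k$ and at $\wh u_k$. Then $W$ is the sum of $h$ times a difference of running costs and of $\E_k[\wh V_{k+1}(F,\cdot)-\wh V_{k+1}(\wh F,\cdot)]$. We have
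\[
\|F-\wh F\|\le C(1+\|x\|)(h+\|w_k\|),\qquad\|\nabla F-\nabla\wh F\|\le C(h+\|w_k\|).
\]
So \eqref{Vb} bounds $\|\nabla W\|$ by $C(1+\|x\|)^2\,\E[(1+\|w\|)^2(h+\|w\|)]$. The last expectation is at most $C\sqrt h$, which proves the claim.

For $y'\in\mathcal Y$ put
\[
G(y')=V_0^u(x_0,y')-\wh V_0(x_0,y')=\E\big[\one_AW(X_k^{\wh u,y'},y')\big].
\]
The claim, \eqref{flow} and H\"older's inequality give $\|\nabla G\|\le C\epsilon\,\PP(A)^{3/4}$. By \eqref{JV},
\[
\J(u)-\J(\wh u)-g(u)=\big[G(y)-G(\wh y)\big]+\big[\wh V_0(x_0,y)-\wh V_0(x_0,\wh y)\big].
\]
The second bracket is $O(\|y-\wh y\|_\infty^2)$ by \eqref{Vb} and the last identity in \eqref{rep}. Now use \eqref{dy}.
\end{proof}

Let $v$ be an $\F_k$-measurable $U$-valued random variable. Abbreviate $\Delta\psi=\Delta\psi(k,v)$, put $\zeta=h\Delta f+\Delta\sigma\,w_k$, and define
\[
B_k(v)=h\Delta l+\E_k\big[\wh V_{k+1}(\wh x_{k+1}+\zeta,\wh y)-\wh V_{k+1}(\wh x_{k+1},\wh y)\big].
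\]
If $u$ is obtained from $\wh u$ by replacing $\wh u_k$ with $v$ on $A\in\F_k$, then
\begin{equation}\label{gB}
g(u)=\E[\one_AB_k(v)].
\end{equation}

\begin{lemma}\label{lem:needle}
We have $|B_k(v)+h\cH_k(v)|\le C\gamma e_k$. For scaled noise, $|B_k(v)+h\cH^*_k(v)|$ is at most $C\rho_k^6h^{3/2}$, and it is at most $Che_k$ if the third moments of $\xi$ vanish.
\end{lemma}

\begin{proof}
We have $\|\Delta f\|+\|\Delta\sigma\|\le C\rho_k$. Taylor's formula and Lemma \ref{lem:rep} give
\[
-B_k(v)=h\Delta H+\tfrac12\E_kP_{k+1}[\zeta]^2+\tfrac16\E_kS_{k+1}[\zeta]^3+O\big(\rho_k^5\,\E[(1+\|w\|)(h+\|w\|)^4]\big).
\]
By \eqref{Pib}, the quadratic and cubic terms that contain a factor $h\Delta f$ are $O(\rho_k^4h^2+\rho_k^2h^{3/2}s_k)$. Hence
\begin{equation}\label{expand}
-B_k(v)=h\cH_k(v)+\tfrac12\cE_2+\tfrac16\cE_3+O\big(he_k+\rho_k^5\,\E[\|w\|^4+\|w\|^5]\big),
\end{equation}
where
\[
\cE_2=\sum_{i,j}\E_k\big(P_{k+1}[\Delta\sigma^i,\Delta\sigma^j]\,\eta_k^{ij}\big),\qquad
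\cE_3=\E_k\big(S_{k+1}[\Delta\sigma\,w_k]^3\big).
\]
The remainder in \eqref{expand} is $O(\gamma e_k)$ by \eqref{n2}.

Since $\E\eta=0$, we may replace $P_{k+1}$ by $P_{k+1}-\E_kP_{k+1}$ in $\cE_2$. Splitting $\eta$ as in \eqref{n1} then gives
\[
|\cE_2|\le C\rho_k^2s_k(\E\|\eta'\|^2)^{1/2}+C\rho_k^3\,\E[(1+\|w\|)\|\eta''\|]\le C\gamma e_k .
\]
In $\cE_3$ we write $w^iw^jw^r=\eta^{ij}w^r+h\delta_{ij}w^r$. By \eqref{Pib} and \eqref{n2},
\[
|\cE_3|\le C\rho_k^4\,\E[(1+\|w\|)\|w\|\|\eta\|]+C\rho_k^3h^{3/2}s_k\le C\gamma e_k .
\]
This proves the first assertion.

For the others, note that $h\cH_k^*(v)=h\cH_k(v)+\frac12\cE_2$. For scaled noise, the remainder in \eqref{expand} is $O(he_k)$. Also $he_k\le C\rho_k^6h^{3/2}$ and $|\cE_3|\le C\rho_k^4h^{3/2}$. If the third moments vanish, we may subtract $\E_kS_{k+1}$ from $S_{k+1}$ in $\cE_3$, and then
\[
|\cE_3|\le C\rho_k^3s_k(\E\|w\|^6)^{1/2}\le Che_k .\qedhere
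\]
\end{proof}

We can now prove the upper bounds. The law of $(w_0,\dots,w_{k-1})$ gives mass at most $\pi^k$ to each point. Covering a large closed ball by finitely many small balls shows that, for each $\varepsilon>0$,
\begin{equation}\label{part}
\text{there is a finite $\F_k$-measurable partition $(A_\nu)$ with }\max_\nu\PP(A_\nu)\le\pi^k+\varepsilon .
\end{equation}

Let $\wh u$ be optimal. Replace $\wh u_k$ by $v$ on a single cell $A_\nu$. Lemma \ref{lem:lin} and \eqref{gB} give
\[
0\le\E[\one_{A_\nu}B_k(v)]+Ch\,\PP(A_\nu)^{3/2}.
\]
Summing over $\nu$ and letting $\varepsilon\to0$, we find
\begin{equation}\label{key}
-\E B_k(v)\le Ch\,\pi^{k/2}.
\end{equation}
The function $\cH_k$ is continuous on the separable space $U$. So we can choose an $\F_k$-measurable $v$, with countably many values, for which $\cH_k(v)$ is uniformly as close to $D_k$ as we wish. By Lemma \ref{lem:needle},
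\[
h\,\E D_k\le C\gamma\,\E e_k+Ch\,\pi^{k/2}.
\]
Now sum over $k$. Lemma \ref{lem:s} bounds $\sum_k\E e_k$, and \eqref{n2} gives $h\sum_k\pi^{k/2}\le2h/(1-\pi)\le C\gamma$. This proves Theorem \ref{thm:main}(i).

Theorem \ref{thm:star} follows in the same way from \eqref{key} and the other two bounds of Lemma \ref{lem:needle}, since for scaled noise $\pi$ does not depend on $h$. \qed

\section{Sharpness of the estimate}\label{sec:sharp}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The problem is a product of $d^2+1$ blocks driven by the same noise. Each block has its own state, starting at zero, and its own control, and the costs are added. A control is optimal exactly when it is optimal in each block, and the defects of the blocks add up.

\emph{The block $(i,j)$, for $1\le i,j\le d$.} The state is $z=(z^1,z^2,z^3)$. The control is $(a,b,\alpha)$, with $(a,b)\in\{(1,2),(2,1)\}$ and $\alpha\in\{-1,1\}$. The dynamics are
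\begin{gather*}
z^1_{k+1}=z_k^1+a_kw_k^i,\qquad z^2_{k+1}=z_k^2+b_kw_k^j,\\
z^3_{k+1}=z_k^3+2h\delta_{ij}+a_kz_k^2w_k^i+b_kz_k^1w_k^j .
\end{gather*}
Let $Y(z)=z^1z^2-z^3$, and take $l=-\alpha Y(z)$ and $\varphi=0$. Since $ab=2$, every control gives
\[
Y(z_{k+1})=Y(z_k)+2\eta_k^{ij}.
\]
Thus $Y(z_k)=2\Xi_k$, where $\Xi_k=\sum_{r<k}\eta_r^{ij}$. A control is optimal if and only if $\alpha_k\Xi_k=|\Xi_k|$ almost surely for all $k$.

Fix an optimal control and put $\Sigma_k=h\,\E_k\sum_{r=k}^{N-1}\alpha_r$. Up to a term independent of $z$, we have $\wh V_k(z)=-\Sigma_kY(z)$. Therefore $P_k=\Sigma_k\nabla^2Y$.

Let $v$ exchange $a_k$ and $b_k$ and keep $\alpha_k$. This does not change $Y(z_{k+1})$, so $B_k(v)=0$. Since $\Delta f=0$ and $\wh V_{k+1}$ is quadratic, \eqref{expand} holds with $\cE_3=0$ and with no remainder. As $\Delta a\,\Delta b=-1$, we obtain
\begin{equation}\label{exact}
h\cH_k(v)=-\tfrac12\cE_2=\E_k[\Sigma_{k+1}\eta_k^{ij}].
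\end{equation}
The averaged defect of this block is therefore at least
\[
\sum_{k=0}^{N-1}\E[\Sigma_{k+1}\eta_k^{ij}]=h\sum_{r=1}^{N-1}\E[\alpha_r\Xi_r]=h\sum_{r=1}^{N-1}\E|\Xi_r|\ge\frac{h(N-1)}2\,\E|\Xi_N|\ge\frac T4\,\E|\Xi_N|.
\]
Here we used $\E|\Xi_N|\le\E|\Xi_r|+\E|\Xi_{N-r}|$. The sum over all $(i,j)$ is at least $\frac T4\Gamma_h$.

\emph{The last block.} Take a scalar state, $U=\{-1,1\}$, and
\[
f=v+\frac tT-\frac12,\qquad\sigma=0,\qquad l=0,\qquad\varphi=\frac{x^2}2 .
\]
Then $x_N=h(\sum_ku_k-\frac12)$. A control is optimal exactly when, almost surely, $\sum_ku_k=0$ for even $N$ and $\sum_ku_k=1$ for odd $N$. In both cases $p_k=-x_N$ is a constant of modulus $h/2$, and $u_k$ has the sign of $x_N$ for at least $N/2$ indices $k$. For these indices $D_k=h$. So this block contributes at least $Th/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{thm:main}, (a) is equivalent to $\Gamma_h\to0$. If $\Gamma_h\to0$, then $h^{-1}\E\|w\|^4\to0$ by \eqref{n2}, and (b) follows. Conversely,
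\[
h^{-1}\E\|w\|^4\le d\varepsilon^2+R^2h^{-1}\E\big[\|w\|^2\one_{\{\|w\|>\varepsilon\}}\big]+K_4h .
\]
So (b) implies $\Gamma_h^2\le N\E\|\eta\|^2\le N\E\|w\|^4\to0$. The equivalence of (b) and (c) is the Lindeberg--Feller theorem \cite{CT}. The link between (c) and convergence of the sum of squares is classical and goes back to Raikov.

For scaled noise, the central limit theorem and boundedness in $L^2$ give $\Gamma_h/\sqrt h\to\sqrt T\,\E\|Z\|$, where $Z$ is a centered Gaussian matrix with the covariance of $\xi\xi\tp$. The limit is zero only if $\xi\xi\tp=I$ almost surely. Since $\xi\xi\tp$ has rank at most one, this means that $d=1$ and $\xi=\pm1$.
\end{proof}

\begin{remark}
The defect $D_k$ need not be small at every step. Let the noise be scaled, let $N$ be even, and multiply $f$ and $\sigma$ in the block $(i,j)$ by $\one_{\{t=T/2\}}$. The computation \eqref{exact} gives
\[
\E D_{N/2}\ge(T/2-h)\,\E|\xi^i\xi^j-\delta_{ij}| .
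\]
Thus the stepwise bound of Theorem \ref{thm:star} fails for $\cH$. The last block shows that the order $h$ in that theorem is optimal.
\end{remark}

\begin{remark}
The term $\pi^{k/2}$ in Theorem \ref{thm:star} comes from the mean field and cannot be omitted. Let $d=1$ and $\xi=\pm1$. Take controls $v\in\{0,1\}$ and $\alpha\in\{-1,1\}$, a state $z\in\R^3$ starting at zero, and
\[
f=(0,0,\alpha z^2),\quad\sigma=\one_{\{t=0\}}(1,v,0),\quad l=-\alpha z^1-\tfrac12T^2v\one_{\{t=0\}},\quad\varphi=(y^3)^2 .
\]
Then $\J=-\beta+v_0(\beta^2-\frac12T^2h)$, where $\beta=h\sum_{k\ge1}\E[\alpha_kw_0]$ has maximum $(T-h)\sqrt h$. For small $h$, every optimal control has $v_0=0$. The last two components of $p$ then vanish, and so does $P$. Hence $D_0^*=T^2/2$.
\end{remark}

\section{Problems with equality constraints}\label{sec:con}

\begin{proof}[Proof of Theorem \ref{thm:con}(i)]
After changing the signs of some constraints, we may assume that $0\le\J_i(\wh u)\le\delta$ for $i\ge1$. Let $\tau=ch^4\delta$, where $c\in(0,1)$ is a constant chosen below. Let $k_0\ge1$ be the least integer with $\pi^{k_0}<\tau^3$. Then $k_0\le C\log(2/(h\delta))$, and $k_0=1$ if $\xi$ has no atoms. It suffices to find $\lambda$ with $\cD^\lambda(\wh u)\le C\sqrt{hk_0}$.

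For every multiplier, the cost $\sum_i\lambda_i\J_i$ satisfies (A2) with the same $L$, and its defect obeys $D_k\le C\rho_k^3(1+\|q_k\|)$. By Lemma \ref{lem:energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{layer}
h\sum_{k<\min(k_0,N)}\E D_k\le C\sqrt{hk_0}.
\end{equation}
We may therefore assume $k_0<N$.

Regard $\J$, $V$ and $g$ as $\R^{m+1}$-valued, with one component for each functional. Let $\mathcal V$ be the set of admissible controls that agree with $\wh u$ before step $k_0$. For $u\in\mathcal V$ we have $g(u)=\E W^u$, where
\[
W^u=(V^u_{k_0}-\wh V_{k_0})(\wh x_{k_0},\wh y),\qquad\|W^u\|\le C\rho_{k_0}^2 .
\]
We claim that the convex hull of $g(\mathcal V)$ does not meet the open orthant
\[
\mathcal O=\{z\in\R^{m+1}:\ z_i<-h^2\text{ for all }i\}.
\]

Suppose that a finite convex combination $z=\sum_s\theta_sg(u^s)$ lies in $\mathcal O$. By \eqref{part}, there is a finite $\F_{k_0}$-measurable partition $(A_\nu)$ with $\PP(A_\nu)\le\tau^3$. Label its cells independently at random. A cell receives the label $s$ with probability $\tau\theta_s$, and no label with probability $1-\tau$. Let $A$ be the union of the labelled cells. Put $u=u^s$ on the cells labelled $s$, and $u=\wh u$ outside $A$. Every labelling defines a control $u\in\mathcal V$.

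With respect to the labelling, $g(u)$ and $\PP(A)$ are sums of independent terms, with means $\tau z$ and $\tau$. Their variances are at most
\[
C\sum_\nu\big(\E[\one_{A_\nu}\rho_{k_0}^2]\big)^2\le C\sum_\nu\PP(A_\nu)\,\E[\one_{A_\nu}\rho_{k_0}^4]\le C\tau^3 .
\]
Hence some labelling satisfies $\|g(u)-\tau z\|+|\PP(A)-\tau|\le C\tau^{3/2}$. For this labelling, Lemma \ref{lem:lin} gives
\[
\|\J(u)-\J(\wh u)-\tau z\|\le C_1\tau^{3/2}.
\]
We also have $\|z\|\le C_2$, and neither $C_1$ nor $C_2$ depends on $c$. Choose $c$ with $C_1\sqrt c\le1$ and $(C_1+C_2)c\le1$. Then
\[
-\delta\le\J_i(u)-\J_i(\wh u)<0\qquad(0\le i\le m).
\]
So $u$ is feasible and has a smaller cost than $\wh u$. This contradiction proves the claim.

By separation, there is $\lambda\ge0$ with $\sum_i\lambda_i=1$ such that $\langle\lambda,g(u)\rangle\ge-h^2$ for all $u\in\mathcal V$. The adjoint processes, $\mu$ and $V$ depend linearly on $(l,\varphi)$. So \eqref{gB}, applied to the cost $\sum_i\lambda_i\J_i$, gives $-\E B_k(v)\le h^2$ for all $k\ge k_0$ and all $v$. Using this in place of \eqref{key}, we obtain
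\[
h\sum_{k\ge k_0}\E D_k\le Th+C\gamma\le C\sqrt h .
\]
Adding \eqref{layer} and restoring the signs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:con}(ii)]
There is $c>0$ such that $\delta_h\le e^{-c/h}$ along a sequence $h\to0$. Let $M$ be a common denominator of the probabilities of $\xi$. Choose $t_*\in(0,T)$ with $2t_*\log M<c$. Take $f=\sigma=0$, $\varphi_0=\varphi_1=0$ and
\[
U=\{0,1,-\sqrt2\},\qquad l_0=-\one_{\{t<t_*\}}\one_{\{v\ne0\}},\qquad l_1=\one_{\{t<t_*\}}\,v .
\]
Then $\J_1(u)=h(a-\sqrt2\,b)$, where
\[
a=\sum_{t_k<t_*}\PP(u_k=1),\qquad b=\sum_{t_k<t_*}\PP(u_k=-\sqrt2).
\]
Both numbers lie in $M^{-K}\mathbb Z$, with $K=\lfloor t_*/h\rfloor$, and $a+b\le N$. Unless $a=b=0$,
\[
|\J_1(u)|=h\,\frac{|a^2-2b^2|}{a+\sqrt2\,b}\ge\frac{h^2}{2T}\,M^{-2t_*/h}.
\]
The right-hand side exceeds $\delta_h$ for small $h$ in the sequence. The feasible controls are then exactly those that vanish for $t_k<t_*$, and all of them are optimal. The adjoint processes are zero. For $t_k<t_*$ and any multiplier,
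\[
D_k=\max\big(0,\ \lambda_0-\lambda_1,\ \lambda_0+\sqrt2\,\lambda_1\big)\ge\lambda_0+|\lambda_1|=1 .
\]
Hence $\cD^\lambda(\wh u)\ge t_*$.
\end{proof}

\section{Application}\label{sec:app}

Consider mean--variance portfolio selection with indivisible lots. Let $d=1$ and let $\xi$ take finitely many values. An investor holds $u_k\in U=\{0,1,\dots,M\}$ lots, and the wealth satisfies
\[
x_{k+1}=x_k+u_k(hb+\sigma w_k),
\]
where $b$ and $\sigma$ are constants. The cost is $\frac12\operatorname{Var}x_N-\kappa\,\E x_N$, which corresponds to $\varphi(x,y)=\frac12(x-y)^2-\kappa x$ and $l=0$. An optimal control $\wh u$ exists, because there are finitely many controls up to null sets. Equations \eqref{adj1} and \eqref{adj2} give
\[
p_k=\kappa+\E\wh x_N-\E_k\wh x_N,\qquad P_k=-1 .
\]
With the marginal gain $r_k=bp_k+\sigma q_k$, Peng's function is
\[
\cH_k(v)=r_k(v-\wh u_k)-\tfrac12\sigma^2(v-\wh u_k)^2 .
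\]
Here $\wh V_{k+1}$ is quadratic with a deterministic Hessian, so that
\[
-B_k(v)=h\cH_k(v)-\tfrac12h^2b^2(v-\wh u_k)^2 .
\]
By \eqref{key}, $\E D_k\le C(h+\pi^{k/2})$. Taking $v=\wh u_k\pm1$, we conclude that
\[
\E\Big[\one_{\{0<\wh u_k<M\}}\big(|r_k|-\tfrac12\sigma^2\big)^+\Big]\le C\big(h+\pi^{k/2}\big).
\]
For the convex set $[0,M]$, the first-order condition at an interior position is $r_k=0$. With indivisible lots it is replaced by the band $|r_k|\le\sigma^2/2$. After $O(\log(1/h))$ initial steps, the band holds up to a mean error $O(h)$.

\section{Conclusions}

Under (A1)--(A2) and Setting \ref{setting}, Peng's maximum condition survives discretization in averaged form, without convexity, exactly when the noise satisfies Lindeberg's condition. More precisely:
\begin{itemize}
\item the worst-case averaged defect has order $h+\Gamma_h$, so the first two moments of the noise do not determine it;
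\item for scaled noise with vanishing third moments, the Hamiltonian $\cH^*$ gives the order $h$;
\item for scaled noise on a finite tree with rational probabilities, $h\log(1/\delta_h)\to0$ is the exact consistency condition for equality constraints.
\end{itemize}
We have not determined the exact consistency condition for other laws with atoms. Constraints with zero tolerance and dependent increments are also not covered.

\end{document}
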